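# A SHORT PROOF OF RUKHIN'S CRITERION FOR ADAPTIVE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent, identically distributed observations are to be assigned to one of finitely many classes, whose distributions depend on a nuisance parameter with finitely many values. For positive priors and mutually absolutely continuous distributions, Rukhin characterized the models in which one rule attains the optimal error exponent at every value of this parameter. We give a short, self-contained proof of his criterion. It uses no large deviation theorem, change of measure or law of large numbers. The required lower bound comes instead from an identity for power means of negative order and from dominated convergence. The proof also covers distributions with different supports, provided that the optimal exponents are finite and the criterion is written in a symmetric form.

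Key words: Adaptive classification, Chernoff bound, error exponent, nuisance parameter, power means.

## 1. INTRODUCTION

Suppose that $\underline x=(x_1,\dots,x_n)$ consists of independent observations from one of the distributions $P_i^\alpha$, which have densities $f_i^\alpha$ with respect to a $\sigma$-finite measure $\mu$ on an arbitrary measurable space. The class $i\in\{1,\dots,m\}$, $m\ge2$, is to be identified and has prior probability $\pi_i>0$. The nuisance parameter $\alpha\in\{1,\dots,A\}$ is unknown. A procedure $\delta$, that is, a decision rule for each $n$, has error probabilities

$$P_e^\alpha=\sum_{i=1}^m\pi_iP_i^\alpha(\delta(\underline x)\ne i).$$

For finite measures $F,G$ with densities $f,g$ write

$$R(F,G)=\inf_{0<s<1}\int f^{1-s}g^s\,d\mu ,$$

and let

$$\rho_\alpha=\max_{i\ne k}R(P_i^\alpha,P_k^\alpha).$$

Admitting $s=0,1$ would not change $\rho_\alpha$, because for probability densities the integral equals $1$ at these points and is at most $1$ between them.

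When $\alpha$ is known, the smallest error probability decays like $\rho_\alpha^n$ on the exponential scale (Chernoff 1952, Krafft and Puri 1974). A procedure that does not depend on $\alpha$ is called *adaptive* if

$$\lim_{n\to\infty}[P_e^\alpha]^{1/n}=\rho_\alpha,\qquad \alpha=1,\dots,A.$$

Following his earlier study of the problem (Rukhin 1982), Rukhin (1983, Theorem 1) found a necessary and sufficient condition for such a procedure to exist when the $P_i^\alpha$ are mutually absolutely continuous. He derives necessity from Chernoff's theorem. For sufficiency he computes the exact error exponent of a weighted maximum likelihood rule, using a multivariate large deviation theorem of Groeneboom, Oosterhoff and Ruymgaart (1979). Liese and Miescke (1999) obtained conditions for adaptation in more general sequences of experiments, in terms of limits of moment generating functions of likelihood ratios. Feder and Merhav (2002) studied the related competitive minimax problem, where errors are also measured against those attainable with a known parameter.

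A finite classification problem can be reduced to comparisons of pairs of distributions. This is standard; see Audenaert and Mosonyi (2014, Appendix B) and Mosonyi, Szilágyi and Weiner (2022, Section III A). The shortest route to Rukhin's criterion that we can assemble from earlier work combines this reduction with Chernoff's theorem, and nearly all of its difficulty lies in the lower bound of that theorem.

In this paper we keep the pairwise reduction and replace the large deviation argument by an induction on $n$, whose step is one algebraic identity. Section 2 proves the criterion. Section 3 compares the argument with earlier ones and credits its ingredients, and Section 4 gives two examples. The two lemmas that we need are proved in full in the Appendix.

## 2. THE CONDITION FOR ADAPTATION

For mutually absolutely continuous finite measures Rukhin uses the one-sided quantity

$$\rho(F,G)=\inf_{s>0}\int (dG/dF)^s\,dF .$$

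Whenever $\rho_\alpha>0$ put $F_i^\alpha=P_i^\alpha/\rho_\alpha$. Then

$$\max_{i\ne k}R(F_i^\alpha,F_k^\alpha)=1. \tag{2.1}$$

Mutual absolute continuity guarantees $\rho_\alpha>0$, since $f^{1-s}g^s\ge\min(f,g)$. The $n$-fold product of $F_i^\alpha$ has density

$$q_i^\alpha(\underline x)=\rho_\alpha^{-n}\prod_{j=1}^n f_i^\alpha(x_j).$$

**Theorem 1** (Rukhin 1983). *Let the distributions $P_i^\alpha$ be mutually absolutely continuous. Then the inequality*

$$\max_{\alpha\ne\beta}\ \max_{i\ne k}\ \rho(F_i^\alpha,F_k^\beta)\le1 \tag{2.2}$$

*is necessary and sufficient for the existence of an adaptive procedure.*

*Proof.* Each pair of measures occurs in (2.2) in both orders. By Lemma 2, therefore, (2.2) is equivalent to

$$R(F_i^\alpha,F_k^\beta)\le 1\qquad\text{for all }\alpha\ne\beta,\ i\ne k. \tag{2.3}$$

*Necessity.* Let $i\ne k$, and let $\alpha,\beta$ be arbitrary. At each sample point any rule, randomized or not, rejects at least one of $i$ and $k$. Hence

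$$\int\min(q_i^\alpha,q_k^\beta)\,d\mu^n\ \le\ \frac{P_i^\alpha(\delta\ne i)}{\rho_\alpha^n}+\frac{P_k^\beta(\delta\ne k)}{\rho_\beta^n}\ \le\ \frac{P_e^\alpha}{\pi_i\rho_\alpha^n}+\frac{P_e^\beta}{\pi_k\rho_\beta^n}. \tag{2.4}$$

By Lemma 1 the $n$th root of the left side tends to $R(F_i^\alpha,F_k^\beta)$. If $\delta$ is adaptive, the $n$th root of the right side tends to $1$. This gives (2.3).

*Sufficiency.* Let $\hat\delta$ find the pair $(k,\beta)$ with the largest $q_k^\beta(\underline x)$, breaking ties in a fixed order, and report $k$. On the set $\{\hat\delta\ne i\}$ we have $q_i^\alpha=\min(q_i^\alpha,q_k^\beta)$ for some $k\ne i$ and some $\beta$. Thus Lemma 1, (2.1) and (2.3) yield

$$\frac{P_i^\alpha(\hat\delta\ne i)}{\rho_\alpha^n}\le\sum_{k\ne i}\sum_\beta\int\min(q_i^\alpha,q_k^\beta)\,d\mu^n\le\sum_{k\ne i}\sum_\beta R(F_i^\alpha,F_k^\beta)^n\le(m-1)A. \tag{2.5}$$

So $\limsup\,[P_e^\alpha]^{1/n}\le\rho_\alpha$. Now apply (2.4) with $\beta=\alpha$ to a pair $i,k$ attaining the maximum in (2.1). The $n$th root of its left side tends to $1$, whence $\liminf\,[P_e^\alpha]^{1/n}\ge\rho_\alpha$. Thus $\hat\delta$ is adaptive. ∎

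The same proof gives a little more.

**Theorem 2.** *Assume that $\rho_\alpha>0$ for every $\alpha$, with no assumption of mutual absolute continuity. Then an adaptive procedure exists exactly when (2.3) holds. In that case $\hat\delta$ is adaptive, and $P_e^\alpha\le(m-1)A\rho_\alpha^n$ for this rule for all $n$ and $\alpha$.*

*Proof.* Apart from ensuring $\rho_\alpha>0$, absolute continuity was used only to pass between (2.2) and (2.3). The bound follows from (2.5). ∎

We also recover the two rules in Theorem 2 of Rukhin (1983).

**Corollary.** *Assume that all $\rho_\alpha>0$ and that (2.3) holds, and fix positive weights $w_\beta$. The rules that maximize $\pi_k\max_\beta q_k^\beta$ and $\pi_k\sum_\beta w_\beta q_k^\beta$ over $k$ are both adaptive.*

*Proof.* Put $C=\sum_\beta w_\beta/(\min_i\pi_i\,\min_\beta w_\beta)\ge1$. If either rule reports $k$, then $q_i^\alpha\le C\max_\beta q_k^\beta$ for all $i,\alpha$. Hence $q_i^\alpha\le C\min(q_i^\alpha,q_k^\beta)$ for some $\beta$, and (2.5) holds with an extra factor $C$. The lower bound (2.4) is valid for every rule. ∎

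## 3. DISCUSSION

Only a bound on the error of $\hat\delta$ is needed for Theorem 1, and (2.5) supplies one. This removes the multivariate large deviation theorem, together with Lemmas 2 and 3 and Theorem A of Rukhin (1983). Those results also describe weighted rules that fail to be adaptive, a question we do not treat.

The main simplification is the proof of Lemma 1. Its statement is classical: it is Chernoff's theorem for two finite measures. The usual proof of the lower bound locates a minimizer of $\int f^{1-s}g^s\,d\mu$ and differentiates under the integral to show that the tilted log likelihood ratio is centered. It then changes measure and applies a law of large numbers. A further argument is needed when there is no interior minimizer, and Section 4 shows that this happens even for normal distributions. Cerf and Petit (2011) avoid the law of large numbers by convex duality. The entropy proof in Yu (2022) avoids the separate cases but retains that law.

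The proof in the Appendix needs none of these steps, because it never selects a value of $s$. It replaces $\min(u,v)$ by $(u^{-r}+v^{-r})^{-1/r}$. One more observation multiplies this quantity by a weighted power mean of $f$ and $g$. The weight $s$ depends on the earlier observations, but for every weight the integral of the mean is at least its infimum over $s$. As $r\to0$, these power means become the geometric means that define $R$.

Both ingredients have earlier sources. Means of negative order bound the Bayes error from below in Routtenberg and Tabrikian (2010, equation (20)), and Cheng and Liu (2026) use the harmonic case in quantum testing. The factorization is the telescoping step of the exponential weights method (Vovk 1990, Littlestone and Warmuth 1994), here for two experts with losses $\log f$ and $\log g$. Balsubramani (2026) relates regret to concentration, but obtains Cramér's lower bound by tilting. What we contribute is the combination of the two ingredients into a proof of the sharp lower bound, for which we know of no earlier source.

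## 4. EXAMPLES

**1.** Let the $P_i^\alpha$ be normal with a common nonsingular covariance matrix. Let $d_\alpha>0$ be the least Mahalanobis distance between two means in family $\alpha$, so that $\rho_\alpha=\exp(-d_\alpha^2/8)$. If $d$ is the distance between the means of $P_i^\alpha$ and $P_k^\beta$, then

$$8\log R(F_i^\alpha,F_k^\beta)=\inf_{0<s<1}\,[(1-s)d_\alpha^2+sd_\beta^2-4s(1-s)d^2].$$

The minimum of $d_\alpha^2/s+d_\beta^2/(1-s)$ over $(0,1)$ is $(d_\alpha+d_\beta)^2$. So adaptation is possible exactly when $2d\ge d_\alpha+d_\beta$ for all $\alpha\ne\beta$, $i\ne k$, in agreement with Rukhin's first example. When $4d^2<|d_\alpha^2-d_\beta^2|$, the infimum above is not attained in $(0,1)$.

**2.** Let $P_i^\alpha$ be uniform on $(0,\theta_i^\alpha)$, with distinct endpoints within each family. Theorem 1 does not apply, but Theorem 2 does. Here $\rho_\alpha\in(0,1)$ is the largest ratio of a smaller to a larger endpoint in family $\alpha$. For $\theta_i^\alpha\le\theta_k^\beta$,

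$$R(F_i^\alpha,F_k^\beta)=\min\left\{\frac1{\rho_\alpha},\ \frac{\theta_i^\alpha}{\rho_\beta\theta_k^\beta}\right\}.$$

An adaptive procedure therefore exists exactly when $\theta_i^\alpha\le\theta_k^\beta$ implies $\theta_i^\alpha\le\rho_\beta\theta_k^\beta$ for all $\alpha\ne\beta$, $i\ne k$.

## APPENDIX

Throughout, $F$ and $G$ are finite measures with finite-valued densities $f$ and $g$, and $R=R(F,G)$. We write $f_n(\underline x)=\prod_{j=1}^nf(x_j)$ and define $g_n$ likewise, with $f_0=g_0=1$.

**Lemma 1.** *The integrals $I_n=\int\min(f_n,g_n)\,d\mu^n$ satisfy $I_n\le R^n$ for all $n\ge1$, and $I_n^{1/n}\to R$.*

*Proof.* The first claim follows by integrating $\min(f_n,g_n)\le f_n^{1-s}g_n^s$.

Deleting the set $\{fg=0\}$ changes neither $I_n$ nor $R$, so assume that $f,g>0$. For $r>0$, $0<s<1$ and $u,v>0$ put

$$h(u,v)=(u^{-r}+v^{-r})^{-1/r},\qquad M_{r,s}=[(1-s)f^{-r}+sg^{-r}]^{-1/r},\qquad \lambda_r=\inf_{0<s<1}\int M_{r,s}\,d\mu .$$

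Then $h(u,v)\le\min(u,v)$, and

$$h(uf,vg)=h(u,v)\,M_{r,s}\qquad\text{with}\qquad s=\frac{v^{-r}}{u^{-r}+v^{-r}} .$$

Consequently, for all $u,v>0$,

$$\int h(uf,vg)\,d\mu\ \ge\ \lambda_r\,h(u,v).$$

Use this with $u=f_{j-1}$, $v=g_{j-1}$ to integrate out $x_j$ for $j=n,n-1,\dots,1$. We get

$$I_n\ \ge\ \int h(f_n,g_n)\,d\mu^n\ \ge\ \lambda_r^n\,h(1,1)\ =\ 2^{-1/r}\lambda_r^n .$$

Hence $\liminf I_n^{1/n}\ge\lambda_r$ for every $r>0$.

It remains to let $r\to0$. At each fixed $x$, uniformly in $s$,

$$M_{r,s}^{-r}=1-r[(1-s)\log f+s\log g]+O(r^2),$$

so $M_{r,s}\to f^{1-s}g^s$ uniformly in $s$. Both quantities lie between $0$ and the integrable function $f+g$. By dominated convergence,

$$|\lambda_r-R|\le\int\sup_{0<s<1}|M_{r,s}-f^{1-s}g^s|\,d\mu\to0 .$$

(The supremum is measurable, since by continuity it may be taken over rational $s$.) ∎

**Lemma 2.** *If $F$ and $G$ are mutually absolutely continuous, then $\max\{\rho(F,G),\rho(G,F)\}=R$.*

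*Proof.* The function $Z(s)=\int(dG/dF)^s\,dF$ is convex on the real line, with $+\infty$ allowed as a value, and

$$\rho(F,G)=\inf_{s>0}Z(s),\qquad\rho(G,F)=\inf_{t<1}Z(t),\qquad R=\inf_{0<s<1}Z(s).$$

The first two infima are clearly at most $R$. Conversely, if $s>0$ and $t<1$, the closed interval with endpoints $s$ and $t$ meets $(0,1)$. Convexity then gives $R\le\max\{Z(s),Z(t)\}$. Take the infimum over $s$ and $t$. ∎

## REFERENCES

AUDENAERT, K. M. R., and MOSONYI, M. (2014), "Upper Bounds on the Error Probabilities and Asymptotic Error Exponents in Quantum Multiple State Discrimination," *Journal of Mathematical Physics*, 55; arXiv:1401.7658.

BALSUBRAMANI, A. (2026), "The Concentration Game: Bayesian Updating, Regret, and Information," arXiv:2608.18061.

CERF, R., and PETIT, P. (2011), "A Short Proof of Cramér's Theorem in $\mathbb R$," *American Mathematical Monthly*, 118, 925-931.

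CHENG, H.-C., and LIU, P.-C. (2026), "Multiple Quantum Hypothesis Testing: One-Shot Pairwise Bounds and Sharp Asymptotics," arXiv:2606.06246.

CHERNOFF, H. (1952), "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations," *Annals of Mathematical Statistics*, 23, 493-507.

FEDER, M., and MERHAV, N. (2002), "Universal Composite Hypothesis Testing: A Competitive Minimax Approach," *IEEE Transactions on Information Theory*, 48, 1504-1517.

GROENEBOOM, P., OOSTERHOFF, J., and RUYMGAART, F. H. (1979), "Large Deviation Theorems for Empirical Probability Measures," *Annals of Probability*, 7, 553-586.

KRAFFT, O., and PURI, M. L. (1974), "The Asymptotic Behavior of the Minimax Risk for Multiple Decision Problems," *Sankhyā*, 36, 1-12.

LIESE, F., and MIESCKE, K. J. (1999), "Exponential Rates for the Error Probabilities in Selection Procedures," *Kybernetika*, 35, 309-332.

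LITTLESTONE, N., and WARMUTH, M. K. (1994), "The Weighted Majority Algorithm," *Information and Computation*, 108, 212-261.

MOSONYI, M., SZILÁGYI, Z., and WEINER, M. (2022), "On the Error Exponents of Binary State Discrimination With Composite Hypotheses," *IEEE Transactions on Information Theory*, 68; arXiv:2011.04645.

ROUTTENBERG, T., and TABRIKIAN, J. (2010), "General Classes of Lower Bounds on the Probability of Error in Multiple Hypothesis Testing," arXiv:1005.2880.

RUKHIN, A. L. (1982), "Adaptive Procedures in Multiple Decision Problems and Hypothesis Testing," *Annals of Statistics*, 10, 1148-1162.

RUKHIN, A. L. (1983), "Adaptive Classification Procedures," Technical Report 82-34 (revised), Department of Statistics, Purdue University.

VOVK, V. G. (1990), "Aggregating Strategies," in *Proceedings of the Third Annual Workshop on Computational Learning Theory*, Morgan Kaufmann.

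YU, L. (2022), "The Entropy Method in Large Deviation Theory," arXiv:2210.13121.
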